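# Poisson statistics for the mode-$k$ eigenvalues of complex Gaussian tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of order $m$ and dimension $n$ has one spectrum for each of its $m$ modes, and each consists of $n(m-1)^{n-1}$ eigenvalues. For a complex Gaussian matrix the two spectra coincide and the eigenvalues repel each other. We prove that both properties disappear when $m\ge3$ is fixed and $n\to\infty$. Throughout the bulk, at the exponentially small scale of the mean spacing, the $m$ spectra of a tensor with independent complex Gaussian entries converge to $m$ independent Poisson processes. This gives a local law on every scale above the mean spacing and the limiting distribution of the spacings. The same limit holds near zero for the $\mathcal B$-eigenvalues, for an arbitrary tensor $\mathcal B$ of order $m$. When $m\ge5$, it also holds in the bulk away from zero for entries that are the sum of a Gaussian variable and an independent bounded variable with Gaussian moments up to order three.

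## 1 Introduction

The eigenvalue problem $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$ of Lim [15] and Qi [19] has $N=n(m-1)^{n-1}$ complex solutions for a generic tensor of order $m$ and dimension $n$. If the tensor is not symmetric, any of its $m$ indices can be left uncontracted, so there are $m$ such problems. Chen, Han, and Zhou [8] defined the corresponding mode-$k$ generalized eigenpairs and showed by an example that the spectra of different modes can differ. They suggested that the modes carry different information about the tensor. They also designed homotopy methods that compute a whole spectrum, and tested them on complex Gaussian tensors.

This raises two questions. How are the exponentially many eigenvalues of such a tensor positioned relative to each other? What does one mode tell us about another? For matrices the answers are classical. The left and right eigenvalues are equal, and they form a determinantal process whose points repel [10]. Repulsion also holds for a pair of Gaussian matrices [14].

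For tensors, Abo, Seigal, and Sturmfels [1] studied the algebraic relations among the eigenvectors of different modes. Breiding and Bürgisser [7] found the distribution of one randomly chosen eigenvalue for the problem $\mathcal Ax^{m-1}=\lambda x$, $\|x\|=1$, with complex Gaussian $\mathcal A$. This is the closest earlier work. Other one-point distributions were computed by Majumder and Sasakura [16]. Cooper [9] bounded the spectral radius of random symmetric sign tensors. We know of no earlier theorem on the joint law of neighboring complex eigenvalues of a tensor of order at least three.

In this paper we answer both questions at the scale of the mean spacing, which is of order $N^{-1/2}$ relative to the size of the spectrum. The eigenvalues of each mode form a Poisson process in the limit, and different modes are independent. This happens although the $mN$ eigenvalues are algebraic functions of only $n^m$ entries.

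The main step is to show that neighboring eigenvalues have nearly orthogonal eigenvectors. We reduce this to an inequality for two polynomials in one variable. A very short random homotopy then moves these eigenvalues almost independently without changing the law of the tensor, so only first and second moments have to be computed.

The idea of deducing a Poisson law from invariance under a random perturbation was used by Biskup and Louidor [5] and by Subag and Zeitouni [20] for extremes of random fields. The result is analogous to the local random energy model behavior of spin glasses [4, 6]. Entries with a Gaussian component were used for matrices by Johansson [12], and we treat them by Lindeberg's replacement method.

The paper is organized as follows. Section 2 states the results. Section 3 counts single eigenpairs and pairs with nearly orthogonal eigenvectors. Section 4 shows that the remaining pairs are negligible. Section 5 derives the Poisson limit, and Section 6 treats non-Gaussian entries.

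## 2 Spectra of random tensors

Fix $m\ge3$ and put
$$d=m-1,\qquad N=nd^{\,n-1}.$$
Let $\mathbb C^{[m,n]}$ be the space of complex tensors of order $m$ and dimension $n$. For $\mathcal A\in\mathbb C^{[m,n]}$, the vector $\mathcal A^{(k)}x^d$ is obtained by contracting every index except the $k$th with $x$. Write $\mathcal Bx^d=\mathcal B^{(1)}x^d$.

**DEFINITION 2.1** ([8]). Let $\mathcal A,\mathcal B\in\mathbb C^{[m,n]}$, where the form $\mathcal Bx^m$ is not identically zero. A *mode-$k$ $\mathcal B$-eigenpair* of $\mathcal A$ is a solution $(\lambda,x)$, $x\neq0$, of
$$\mathcal A^{(k)}x^d=\lambda\,\mathcal Bx^d. \tag{2.1}$$
If $\mathcal B$ is the identity tensor, so that $\mathcal Bx^d=x^{[d]}=(x_1^d,\dots,x_n^d)^T$, we omit $\mathcal B$ from the name.

Proportional eigenvectors are identified and represented by a unit vector. Eigenvalues are listed once for each eigenpair. We call $\mathcal A$ *Gaussian* if its entries are independent with density $\pi^{-1}e^{-|a|^2}$ on $\mathbb C$.

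To describe the mean spacing, let $R=\Gamma(1+1/d)^{d/2}$. For $0\le w<R^2$ there is a unique $s=s(w)\in(0,1]$ such that
$$\int_0^\infty e^{-sr-wr^d}\,dr=1. \tag{2.2}$$
For $|z|<R$ and $w=|z|^2$, put
$$p(z)=-\frac{s'(w)}{\pi}=\frac1\pi\,\frac{\int_0^\infty r^de^{-sr-wr^d}dr}{\int_0^\infty re^{-sr-wr^d}dr}. \tag{2.3}$$
Since $s$ decreases from $1$ to $0$, this is a positive probability density on the disc $|z|<R$, which we call the *bulk*. Let $Z_k$ be the list of the numbers $z=n^{-d/2}\lambda$, where $\lambda$ runs over the mode-$k$ eigenvalues.

All limits are taken as $n\to\infty$. Point processes converge in distribution for the vague topology. A *standard* Poisson process has Lebesgue measure on $\mathbb C$ as its intensity.

**THEOREM 2.1.** *Let $m\ge3$, let $\mathcal A$ be Gaussian, and fix $R_*<R$ and modes $k_1,\dots,k_q$. Let $\zeta_1,\dots,\zeta_q$ be points, possibly depending on $n$, with $|\zeta_j|\le R_*$. Assume that $\sqrt N|\zeta_i-\zeta_j|\to\infty$ whenever $i\ne j$ and $k_i=k_j$. Then the point processes*
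$$\Xi_j=\Big\{\sqrt{Np(\zeta_j)}\,(z-\zeta_j):\ z\in Z_{k_j}\Big\},\qquad j=1,\dots,q,$$
*converge jointly to independent standard Poisson processes.*

In particular, the $m$ spectra are asymptotically independent around one and the same point. The next statement describes the spectrum of a single sample.

**COROLLARY 2.1.** *Let $\mathcal A$ be Gaussian, and let $U_n\subset\{|z|\le R_*\}$ be discs with $N\operatorname{area}(U_n)\to\infty$. Fix modes $k,l$, equal or not, and $t\ge0$. Let $N_t$ be the number of $z\in Z_k\cap U_n$ for which no other $z'\in Z_l$ satisfies $\pi Np(z)|z-z'|^2<t$. Then*
$$\frac{N_t}{N\int_{U_n}p}\longrightarrow e^{-t}\quad\text{in probability.}$$

The case $t=0$ is a local law on every scale larger than the mean spacing. It also shows that the discs $|z|\le R_*$ contain all but an arbitrarily small proportion of the eigenvalues.

Near the origin, the identity tensor can be replaced by any other tensor.

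**THEOREM 2.2.** *Let $m\ge3$, let $\mathcal A$ be Gaussian, and let $\mathcal B=\mathcal B_n$ be any deterministic tensors as in Definition 2.1. Let $\beta$ be the mean of $\|\mathcal Bx^d\|^2$ over the unit sphere of $\mathbb C^n$. After multiplication by $(d^{\,n-1}\beta/\pi)^{1/2}$, the $\mathcal B$-eigenvalues of the $m$ modes converge jointly to $m$ independent standard Poisson processes.*

**COROLLARY 2.2.** *Let $\mathcal A,\mathcal B$ be independent Gaussian tensors of order $m\ge3$. Fix a mode $k$ and $\lambda_0\in\mathbb C$. As $\lambda$ runs over the mode-$k$ $\mathcal B$-eigenvalues, the points $\sqrt{N/\pi}\,(\lambda-\lambda_0)/(1+|\lambda_0|^2)$ converge to a standard Poisson process.*

The limit is not particular to the Gaussian distribution.

**THEOREM 2.3.** *Let $m\ge5$ and fix $0<\alpha<1$. Let $\mathcal A=\alpha\mathcal G+\sqrt{1-\alpha^2}\,\mathcal X$, where $\mathcal G$ is Gaussian and $\mathcal X$ is independent of $\mathcal G$. Assume that the entries of $\mathcal X$ are independent copies of a fixed bounded complex variable $\chi$ with*
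$$\mathbb E|\chi|^2=1,\qquad \mathbb E\chi=\mathbb E\chi^2=\mathbb E\chi^3=\mathbb E\chi^2\bar\chi=0.$$
*Then Theorem 2.1 and Corollary 2.1 hold for points and discs in any fixed annulus $0<R_0\le|z|\le R_*<R$.*

**REMARK 2.1.** (a) In Theorem 2.3 one may take $\chi$ uniform on $\{\pm1,\pm i\}$ and $\alpha$ arbitrarily small.

(b) We have $p(0)=d!/\pi$. Let $\lambda_{\min}^{(k)}$ be the mode-$k$ eigenvalue of least modulus of a Gaussian tensor. By Theorem 2.1, the $m$ variables $d!\,Nn^{-d}|\lambda^{(k)}_{\min}|^2$ converge to independent standard exponential variables.

(c) The theorems do not cover real or symmetric tensors, the region $|z|\ge R$, or tensors $\mathcal B$ of order different from $m$.

Below, $C$ and $c$ are positive constants that depend only on $m$ and the other fixed parameters. They may change from line to line. We write $\langle x,x'\rangle=\sum_ix_i\bar x_i'$. Vectors and tensors carry the Euclidean norm, and matrices carry the operator norm.

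## 3 Counting eigenpairs via the Kac–Rice formula

In this section and the next, $\mathcal A$ is Gaussian. Put $g^k(x)=\mathcal A^{(k)}x^d$ and write (2.1) as $g^k(x)=z\,b(x)$. We treat two cases together.

* **Case I** (Theorem 2.1). Here $b(x)=n^{d/2}x^{[d]}$, $\Omega=\{|z|\le R_1\}$ with $R_*<R_1<R$, and $p$ is given by (2.3).
* **Case II** (Theorem 2.2). Here $b(x)=(n/\beta)^{1/2}\mathcal Bx^d$, $\Omega=\{|z|\le N^{-1/4}\}$, and $p=1/\pi$.

In both cases the coefficients of $b$ are bounded by $n^C$. The Jacobian of the equation at $(z,x)$ is the map $L:\mathbb C\oplus x^\perp\to\mathbb C^n$ given by
$$L(\dot z,\dot x)=-\dot z\,b(x)+\big(Dg^k(x)-zDb(x)\big)\dot x .$$
By Sard's theorem, almost surely $L$ is invertible at every eigenpair. Each mode then has finitely many eigenpairs, and hence at most $N$ by [8, Theorem 2.3]. We call an eigenpair *$J$-regular* if $\|L^{-1}\|\le J$.

For two unit vectors $x,x'$ and a Borel set $W\subset\Omega$ we write
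$$\rho=\langle x,x'\rangle,\qquad \varepsilon=1-|\rho|^2,\qquad \nu(W)=N\int_Wp,\qquad\text{and we put}\quad \eta=n^{-1/3}.$$
Our aim in Sections 3 and 4 is the following.

**PROPOSITION 3.1.** *There is a constant $C_1$ such that, with $J=n^{C_1}$, the following hold uniformly over Borel sets $W,W'\subset\Omega$ and modes $k,l$.*

*(a) The expected number of mode-$k$ eigenpairs with $z\in W$ is $(1+o(1))\nu(W)+o(1)$. This remains true if we count only $J$-regular eigenpairs, and only on the event $\|\mathcal A\|\le n^m$.*

*(b) The expected number of ordered pairs of mode-$k$ eigenpairs with $z\in W$, $z'\in W'$ and $|\rho|\le\eta$ is at most $(1+o(1))\nu(W)\nu(W')+o(1)$.*

*(c) Fix $C_0>0$. Consider pairs formed by a mode-$k$ eigenpair with $z\in W$ and a mode-$l$ eigenpair with $z'\in W'$, such that $|\rho|>\eta$. If $k=l$, require also $\varepsilon\ge n^{-C_0}$. Their expected number is at most $e^{-cn^{1/3}}\nu(W)\nu(W')+o(1)$.*

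### 3.1 Gaussian determinants

Let $M$ be a square matrix of size less than $n$, and let $G$ be a Gaussian matrix of the same size. Put
$$P_M(\tau)=\det(\tau I+M^*M),\qquad \Phi(M)=\int_0^\infty e^{-\tau}P_M(\tau)\,d\tau,\qquad \kappa(M)=\frac1{\Phi(M)}\int_0^\infty\frac{e^{-\tau}P_M(\tau)}{1+\tau}\,d\tau .$$
If $P\neq0$ is a polynomial of degree less than $n$ with nonnegative coefficients, then $e^{-\tau}P(\tau)$ is proportional to a mixture of Gamma densities with shapes in $\{1,\dots,n\}$. Hence
$$\int_1^\infty e^{-\tau}P\ \ge\ \frac1e\int_0^\infty e^{-\tau}P,\qquad \int_{2n}^\infty e^{-\tau}P\ \le\ e^{-cn}\int_0^\infty e^{-\tau}P. \tag{3.1}$$

**LEMMA 3.1.** *(a) $\mathbb E|\det(G+M)|^2=\Phi(M)$ and $\big(\mathbb E|\det(G+M)|^4\big)^{1/2}\le2n\,\Phi(M)$.*

*(b) If $\delta$ has rank at most one, then*
$$\mathbb E|\det(G+M+\delta)-\det(G+M)|^2\le6\|\delta\|^2\kappa(M)\Phi(M).$$

**Proof:** (a) We use a known duality (see [11]). If $\sigma_i$ are the singular values of $M$ and $Q$ is a $q\times q$ Gaussian matrix, then
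$$\mathbb E|\det(G+M)|^{2q}=\mathbb E\prod_i\det(\sigma_i^2I+Q^*Q). \tag{3.2}$$
We recall its derivation. By unitary invariance, take $M=\operatorname{diag}(\sigma_i)$. Write the $q$ determinants and their conjugates as Berezin integrals over anticommuting vectors $\bar\psi^a,\psi^a$ and $\bar\phi^b,\phi^b$. Averaging over $G$ produces the factor
$$\exp\Big(-\sum_{a,b}(\bar\psi^a\cdot\phi^b)(\bar\phi^b\cdot\psi^a)\Big)=\mathbb E\exp\sum_{a,b}\big(Q_{ab}\,\bar\psi^a\cdot\phi^b-\bar Q_{ab}\,\bar\phi^b\cdot\psi^a\big).$$
The integral now factors over $i$. The $i$th factor is $\det\begin{pmatrix}\sigma_iI&Q\\-Q^*&\sigma_iI\end{pmatrix}$, which gives (3.2).

The case $q=1$ is the first assertion. For $q=2$, the eigenvalues of $Q^*Q$ have density $\frac12(\tau-\tau')^2e^{-\tau-\tau'}$. The fourth moment is therefore $\Phi(M)^2$ times the variance of the density $e^{-\tau}P_M(\tau)/\Phi(M)$. This variance is at most $n(n+1)$.

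(b) For real $t$ we have $\det(G+M+t\delta)=\det(G+M)+t\ell$, with $\ell$ independent of $t$. By (a), $\mathbb E|\ell|^2=\int_0^\infty e^{-\tau}P(\tau)d\tau$, where $P(\tau)$ is the coefficient of $t^2$ in $P_{M+t\delta}(\tau)$. By the Cauchy–Binet formula, $P$ has nonnegative coefficients.

The matrix $\binom{M+t\delta}{\sqrt\tau I}(\tau I+M^*M)^{-1/2}$ is an isometry plus a matrix of rank at most one and norm at most $|t|\|\delta\|/\sqrt\tau$. Hadamard's inequality gives
$$P_{M+t\delta}(\tau)\le(1+|t|\|\delta\|/\sqrt\tau)^2P_M(\tau).$$
Thus $P(\tau)\le\|\delta\|^2P_M(\tau)/\tau$. Now apply the first inequality in (3.1), and use $1/\tau\le2/(1+\tau)$ for $\tau\ge1$. $\Box$

### 3.2 The density of one eigenpair

For all $x,x'\in\mathbb C^n$,
$$\mathbb E\,g_i^k(x)\overline{g_j^l(x')}=\begin{cases}\delta_{ij}\langle x,x'\rangle^d,&k=l,\\ \bar x_i'x_j\langle x,x'\rangle^{d-1},&k\ne l.\end{cases} \tag{3.3}$$
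For a unit vector $x$, it follows that $g^k(x)$ and $d^{-1/2}Dg^k(x)|_{x^\perp}$ are independent and have independent standard Gaussian entries.

Let $dx$ be the Fubini–Study volume on $\mathbb P^{n-1}$, of total mass $\pi^{n-1}/(n-1)!$. We also regard it as the uniform measure of this mass on the unit sphere. By the Kac–Rice formula [3, Chapter 6], the mode-$k$ eigenpairs have intensity
$$K_1(z,x)=\pi^{-n}e^{-\|u\|^2}H,\qquad u=z\,b(x),\qquad H=\mathbb E|\det L|^2=d^{\,n-1}\|b(x)\|^2\Phi(M). \tag{3.4}$$
Here $M=-d^{-1/2}z\,\Pi\,Db(x)|_{x^\perp}$, and $\Pi$ is the orthogonal projection onto $b(x)^\perp$. Points with $b(x)=0$ contribute nothing. We write $\kappa=\kappa(M)$, and we use primes for the quantities attached to a second point $(z',x')$.

**LEMMA 3.2.** *Uniformly for $z\in\Omega$,*
$$\int K_1(z,x)\,dx=(1+o(1))Np(z).$$
*Let $z,z'\in\Omega$, and let $x,x'$ be independent with densities proportional to $K_1(z,\cdot)$ and $K_1(z',\cdot)$. Then $\mathbb P(\|b(x)\|<1)\le C/n$ and, for each fixed $q\ge1$,*
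$$\mathbb E\kappa^q\le Cn^{-q},\qquad \mathbb E\|u\|^{2q}\le Cn^q,\qquad \mathbb E\exp\big(n^{-1/2}|\langle u,u'\rangle|\big)\le n^C. \tag{3.5}$$

**Proof:** In Case II, $u$ and $M$ are exponentially small, and $\tau^{n-1}\le P_M(\tau)\le(\tau+\|M\|^2)^{n-1}$. Hence $\Phi(M)=(1+o(1))(n-1)!$ and $\kappa\le C/n$. The mean of $\|b\|^2$ over the sphere is $n$, so all the assertions follow from (3.4).

In Case I put $y=\sqrt n\,x$, $r_i=|y_i|^2$, $w=|z|^2$ and $\Delta=\operatorname{diag}(y_i^{d-1})$. Since $\Pi\Delta x=0$, we have $\tau P_M(\tau)=\det(\tau I+ndw\,\Delta^*\Pi\Delta)$. The formula for the determinant of a rank one update gives
$$\|b\|^2P_M(\tau)=\sum_ir_i^d\prod_{j\ne i}\big(\tau+ndw\,r_j^{d-1}\big). \tag{3.6}$$
For $r\ge0$ define
$$f_a(r)=(a+dw\,r^{d-1})e^{-ar-wr^d},\qquad h_a(r)=r^de^{-ar-wr^d},$$
and let both vanish for $r<0$. Substitute $\tau=na$ and use $\sum r_i=n$. Under $K_1(z,x)dx$, the phases of the $y_i$ are independent and uniform, and $(r,a)$ is distributed according to the measure
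$$\frac N\pi\sum_ih_a(r_i)\prod_{j\ne i}f_a(r_j)\;dr_1\cdots dr_{n-1}\,da. \tag{3.7}$$
The function $f_a$ is the density of a variable with tail $e^{-ar-wr^d}$. This variable decreases stochastically in $a$. Its mean is $\mu(a)=\int_0^\infty e^{-ar-wr^d}dr$, and $\mu(s)=1$ for $s=s(w)\ge s(R_1^2)>0$. If $S_a$ is the sum of $n-1$ independent copies, then
$$\int K_1(z,x)\,dx=\frac N\pi\;n\int_0^\infty\mathbb E\,h_a(n-S_a)\,da.$$

By (3.1), the range $a>2$ carries an exponentially small fraction of (3.7) for every $x$. For the other values of $a$ away from $s$ we use Bernstein's inequality at $a=s\pm n^{-2/5}$, together with monotonicity in $a$. If $a\le s-n^{-2/5}$, then $S_a>n$ except with probability $e^{-cn^{1/5}}$. If $a\ge s+n^{-2/5}$, then $S_a<n-cn^{3/5}$ except with the same probability. Since $h_a(r)\le n^de^{-ar}$ for $0\le r\le n$, the range $|a-s|>n^{-2/5}$ contributes $O(Ne^{-cn^{1/5}})$.

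For $|a-s|\le n^{-2/5}$, the densities $f_a$ and their third moments are uniformly bounded. By the local limit theorem [18, Chapter VII], the density of $S_a$ is uniformly within $O(1/n)$ of the normal density $\varphi_a$ with the same mean and variance. Also $|\varphi_a'|=O(1/n)$. Therefore
$$\mathbb E\,h_a(n-S_a)=\varphi_a(n)\int h_a+O(1/n).$$
The substitution $a=s+t/\sqrt n$ shows that $n\int\varphi_a(n)\,da=(1+o(1))/|\mu'(s)|$ over this range. As $\int h_s/|\mu'(s)|=\pi p(z)$, the first assertion follows.

After (3.7) is normalized, $\kappa$ is the conditional mean of $1/(1+na)$ given $x$. We have just seen that $a\ge s/2$ except with probability $e^{-cn^{1/5}}$. This gives the first bound in (3.5).

For the other two bounds, discard $a>2$ and fix the index $i$ in (3.7). The $r_j$ with $j\ne i$ can then be treated as independent, with a weight at most $n^Ce^{-|u_i|^2}$. Each $|u_j|^2=wr_j^d$ is stochastically dominated by a standard exponential variable. Hence $\mathbb Ee^{\|u\|^2/2}\le n^C2^n$, which gives the second bound.

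Do the same for $x'$, with index $i'$. The terms $j\in\{i,i'\}$ of $\langle u,u'\rangle$ are absorbed using $|u_ju_j'|\le(|u_j|^2+|u_j'|^2)/2$. The other terms are independent, centered and uniformly subexponential. This gives the third bound. Finally, $\|b\|^2=\sum r_i^d\ge n$. $\Box$

**Proof of Proposition 3.1(a):** The first statement follows from Lemma 3.2. The event $\|\mathcal A\|>n^m$ has probability $o(1/N)$, so it contributes $o(1)$.

The map $L$ is block triangular, with diagonal blocks $-\|b\|$ and $\sqrt d\,(G+M)$. If $\|\mathcal A\|\le n^m$, $\|b\|\ge1$ and $\|(G+M)^{-1}\|\le n^3$, then $\|L^{-1}\|\le n^{C_1}$. If $\|(G+M)^{-1}\|>n^3$, then some column of $G+M$ is within $n^{-5/2}$ of the span of the others. This has probability at most $n^{-4}$. By the Cauchy–Schwarz inequality and Lemma 3.1(a), this event carries at most a fraction $2/n$ of $\mathbb E|\det L|^2$. The vectors with $\|b\|<1$ are negligible by Lemma 3.2. $\Box$

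### 3.3 The density of two eigenpairs

Almost surely, two different eigenpairs have different eigenvectors when $n\ge3$. Within one mode this holds because $b(x)\ne0$ at an eigenpair. For $k\ne l$ and fixed $x$, the linear map $\mathcal A\mapsto(g^k(x),g^l(x))$ has rank $2n-1$ by (3.3). Requiring both vectors to lie in $\mathbb Cb(x)$ imposes at least $2n-3>n-1$ conditions.

We may thus assume $\varepsilon>0$. Let $\Sigma$ and $\varphi$ be the covariance matrix and the density of $(g^k(x),g^l(x'))$. By (3.3), $\Sigma\ge(1-|\rho|)I\ge\frac\varepsilon2I$. The Kac–Rice formula gives the pair intensity
$$K_2=\varphi(u,u')\;\mathbb E\big[\,|\det L|^2|\det L'|^2\ \big|\ g^k(x)=u,\ g^l(x')=u'\big]. \tag{3.8}$$

**LEMMA 3.3.** *(a) For all $k,l$ we have $K_2\le n^C\varepsilon^{-4}\varphi(u,u')HH'$.*

*(b) If $k=l$ and $|\rho|\le\eta$, then*
$$K_2\le(1+o(1))\,K_1(z,x)K_1(z',x')\,e^{4\eta^2|\langle u,u'\rangle|}(1+Y)^4,$$
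*where $Y=C(\sqrt\kappa+\sqrt{\kappa'})(1+\eta\|u\|+\eta\|u'\|)$.*

**Proof:** (a) Under the conditioning in (3.8), the matrix $Dg^k(x)|_{x^\perp}$ is complex Gaussian, with covariance at most its unconditional one. Before conditioning, it is uncorrelated with $g^k(x)$. Its conditional mean is therefore obtained by applying its covariance with $g^l(x')$ to a vector $h$ with $\|h\|\le n^C/\varepsilon$.

Differentiate (3.3). If $k=l$, the conditional mean is the map $v\mapsto d\rho^{d-1}\langle v,x'\rangle h$. If $k\ne l$, its range lies in $\mathbb C\bar x'$. In both cases it has rank at most one and norm at most $n^C/\varepsilon$.

Add independent centered complex Gaussian noise to restore the unconditional covariance. Averaging over this noise leaves a holomorphic polynomial unchanged. By Jensen's inequality, the noise does not decrease the fourth moment of $|\det L|$. Lemma 3.1 now bounds the square root of the conditional fourth moment by $n^C\varepsilon^{-2}H$. The same holds for $L'$, and (a) follows from the Cauchy–Schwarz inequality.

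(b) Write $g=g^k$. The pairs $(g_i(x),g_i(x'))$ are independent, each with correlation $\rho^d$. Since $|\rho|^d\le\eta^2$ and $n\eta^4\to0$,
$$\varphi(u,u')\le(1+o(1))\,\pi^{-2n}\exp\big(-\|u\|^2-\|u'\|^2+4\eta^2|\langle u,u'\rangle|\big). \tag{3.9}$$

Let $V=\{x,x'\}^\perp$. Let $e$ be a unit vector in $x^\perp\cap V^\perp$, put $\xi=d^{-1/2}Dg(x)e$, and define $\xi'$ in the same way. The matrices $Dg(x)|_V$ and $Dg(x')|_V$ are jointly independent of $g|_{V^\perp}$, which determines $g(x),g(x'),\xi,\xi'$. Their corresponding entries form independent pairs with correlation $\rho^{d-1}$. The columns $\xi,\xi'$ are treated separately because they are strongly correlated when $d=2$.

First condition on $g|_{V^\perp}$. Put $f=|\det L|^2$ and $F(\xi)=(\mathbb E[f\mid\xi])^{1/2}$, and define $f',F'$ similarly. Nelson's hypercontractive inequality [17] states that $\mathbb Eff'\le\|f\|_{1+\eta}\|f'\|_{1+\eta}$ for functions of two standard Gaussian vectors whose coordinates are paired with a common correlation of modulus at most $\eta$. Projecting out the two fixed columns of $L$ and applying Lemma 3.1(a) gives $\|f\|_2\le2n\|f\|_1$. By interpolation, $\|f\|_{1+\eta}\le(2n)^{2\eta}\|f\|_1$. Thus
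$$\mathbb E\big[ff'\ \big|\ g|_{V^\perp}\big]\le(1+o(1))F(\xi)^2F'(\xi')^2. \tag{3.10}$$

Next condition only on $g(x)=u$ and $g(x')=u'$. Then $\xi$ has the law of $\delta+\sigma\xi_0$, where $\xi_0$ is standard Gaussian, $0\le\sigma\le1$, and $\|\delta\|\le C\eta(\|u\|+\|u'\|)$. Since $\det L$ is affine in $\xi$, we have $\mathbb EF(\sigma\xi_0)^2\le H$. By Lemma 3.1(b), $F$ is Lipschitz with constant $\sqrt{6\kappa H}$. Gaussian concentration gives
$$\|F(\delta+\sigma\xi_0)\|_4\le\sqrt H\,\big(1+C\sqrt\kappa\,(1+\|\delta\|)\big).$$
The same holds for $F'$. Apply the Cauchy–Schwarz inequality to (3.10) and combine with (3.9). $\Box$

**Proof of Proposition 3.1(b):** Let $x,x'$ be as in Lemma 3.2. By (3.5), every moment of $Y$ tends to zero. By (3.5) and Jensen's inequality,
$$\mathbb Ee^{8\eta^2|\langle u,u'\rangle|}\le(n^C)^{8n^{-1/6}}\to1.$$
Integrate the bound of Lemma 3.3(b), using the Cauchy–Schwarz inequality. $\Box$

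## 4 Excluding correlated eigenvectors via potential theory

By Lemma 3.3(a), Proposition 3.1(c) follows from the next estimate. The higher power of $\varepsilon^{-1}$ will be used in Section 6.

**PROPOSITION 4.1.** *Uniformly for $z,z'\in\Omega$,*
$$\iint\varepsilon^{-8}\varphi(u,u')HH'\,dx\,dx'\le N^2e^{-cn^{1/3}},$$
*where the integral is over $|\rho|>\eta$, with the further restriction $\varepsilon\ge n^{-C_0}$ if $k=l$.*

Case II is immediate. For uniform $x,x'$, the variable $\varepsilon$ has density $(n-1)\varepsilon^{n-2}$. We have $H,H'\le n^Cd^n(n-1)!$ and $\varphi\le\pi^{-2n}/\det\Sigma$. Moreover $\det\Sigma\ge\varepsilon^n(1+|\rho|^2)^n$ if $k=l$, and $\det\Sigma\ge\varepsilon$ if $k\ne l$. The integral is thus at most $n^CN^2e^{-cn\eta^2}$.

The rest of this section concerns Case I.

### 4.1 An inequality for two polynomials

Let $dv$ denote Lebesgue measure on $\mathbb C$.

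**LEMMA 4.1.** *If $f_1,f_2$ are complex polynomials of degrees $d_1,d_2\ge1$, then*
$$\int_{\mathbb C}\Big(\frac{|f_1'|^2}{d_1}+\frac{|f_2'|^2}{d_2}\Big)e^{-|f_1|^2-|f_2|^2}\,\frac{dv}{\pi}\le1.$$

**Proof:** For $t_j>0$ put $U_j=d_j^{-1}\log^+(|f_j|/\sqrt{t_j})$. Its Riesz measure $\omega_{j,t_j}=\Delta U_j/2\pi$ is $1/d_j$ times the pullback under $f_j$ of the uniform probability measure on the circle of radius $\sqrt{t_j}$. Hence
$$\int_0^\infty e^{-t}\omega_{j,t}\,dt=\frac{|f_j'|^2}{d_j}\,e^{-|f_j|^2}\,\frac{dv}\pi .$$
The subharmonic function $\max(U_1,U_2)$ equals $\log|v|+O(1)$ at infinity, so its Riesz measure has mass one. It coincides with $U_1$ on the open set $\{|f_2|^2<t_2\}$ and with $U_2$ on the open set $\{|f_1|^2<t_1\}$. The sets $\{|f_1|^2=t_1,\ |f_2|^2<t_2\}$ and $\{|f_2|^2=t_2,\ |f_1|^2<t_1\}$ are disjoint. Therefore
$$\omega_{1,t_1}\{|f_2|^2<t_2\}+\omega_{2,t_2}\{|f_1|^2<t_1\}\le1.$$
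Integrate this inequality against $e^{-t_1-t_2}dt_1dt_2$. $\Box$

**LEMMA 4.2.** *For $a,s>0$, $0<\theta\le1$, $|\gamma|\le R_1$ and $u_0,v_0\in\mathbb C$, put*
$$T_s=e^{s-a}\int_{\mathbb C}\big(\theta a+d|\gamma|^2|v|^{2d-2}\big)\exp\big(-s|v-v_0|^2-|\gamma v^d-u_0|^2\big)\frac{dv}\pi .$$
*There are $a_0,s_0,c>0$, depending only on $d$ and $R_1$, such that*
$$T_a\le1-c(1-\theta)\quad\text{if }a\ge a_0,\qquad\qquad T_{s_0}\le1-c\quad\text{if }a\le a_0.$$

**Proof:** Let $I_1,I_2$ be the integrals of the two terms in Lemma 4.1 for $f_1=\sqrt s\,(v-v_0)$ and $f_2=\gamma v^d-u_0$. If $\gamma=0$, set $I_2=0$. Then
$$I_1+I_2\le1,\qquad T_s=e^{s-a}\Big(\frac{\theta a}{s}I_1+I_2\Big).$$
For $\gamma\neq0$ we have $I_2=\mathbb Ee^{-s|V-v_0|^2}$, where $V$ is a uniformly chosen root of $\gamma V^d=u_0+\xi$ and $\xi$ is standard Gaussian.

Fix $\xi$ and let $S=|V|^2+|v_0|^2$. Since $d\ge2$, the roots sum to zero. So $|V-v_0|^2$ has conditional mean $S$, and it lies in $[0,2S]$. By convexity, the conditional mean of $e^{-s|V-v_0|^2}$ is at most $(1+e^{-2sS})/2$. Also $|u_0+\xi|$ stochastically dominates $|\xi|$, by Anderson's inequality [2]. It follows that
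$$I_2\le Q(s):=\tfrac12+\tfrac12\,\mathbb E\exp\big(-2s(|\xi|/R_1)^{2/d}\big).$$
The function $Q$ is strictly decreasing, with $Q(0)=1$ and $Q'(0)=-(R/R_1)^{2/d}<-1$. Choose $s_0$ with $e^{s_0}Q(s_0)<1$. Then choose $a_0$ with $e^{s_0}(a_0/s_0+Q(s_0))<1$. This proves the second bound. For $a\ge a_0$ and $s=a$,
$$T_a\le\theta(1-I_2)+I_2\le1-(1-\theta)(1-Q(a_0)).\qquad\Box$$

### 4.2 Reduction to a product integral

Fix $(z,x)$. From now on put $y=\sqrt n\,x'$ and $w=|z'|^2$, so that $u'=z'y^{[d]}$. Let $\pi^{-n}\psi$ be the conditional density of $g^l(x')$ at $u'$, given $g^k(x)=u$. Then
$$\varphi(u,u')HH'=K_1(z,x)\,\pi^{-n}\psi H'.$$
By (3.1) and (3.6),
$$H'\le n^Cd^nn^n\int_{1/n}^2E_a(y)\,da,\qquad E_a(y)=e^{-na}\prod_j\big(a+dw|y_j|^{2d-2}\big).$$
In view of Lemma 3.2, it is enough to prove, uniformly in $(z,x)$ and $a\in[1/n,2]$, that
$$(n/\pi)^n\int\varepsilon^{-8}\,\psi\,E_a(y)\,dx'\le n^Ce^{-cn\eta^2}. \tag{4.1}$$
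The integral is over the region in Proposition 4.1.

We pass from the sphere to $\mathbb C^n$ as follows. Suppose that $F>0$ on $\mathbb C^n$ and that $\log F$ is $n^C$-Lipschitz on $\|y\|\le2\sqrt n$. Polar coordinates on a shell of polynomially small width around $\|y\|^2=n$ give
$$(n/\pi)^n\int F(\sqrt n\,x')\,dx'\le n^{C'}\int_{\mathbb C^n}F(y)\,\frac{dy}{\pi^n}. \tag{4.2}$$
Below we take $s=a$ if $a\ge a_0$, and $s=s_0$ otherwise.

### 4.3 The estimate when $k=l$

Put $\varepsilon_d=1-|\rho|^{2d}$. By (3.3),
$$\psi=\varepsilon_d^{-n}\exp\big(-\|z'y^{[d]}-\bar\rho^{\,d}u\|^2/\varepsilon_d\big).$$
On the sphere we have $\|y-\bar\rho\sqrt n\,x\|^2=n\varepsilon$. Hence $\psi E_a(y)=F_\rho(y)$, where
$$F_\rho(y)=e^{ns}\varepsilon_d^{-n}E_a(y)\exp\Big(-\frac{s\|y-\bar\rho\sqrt n\,x\|^2}{\varepsilon}-\frac{\|z'y^{[d]}-\bar\rho^{\,d}u\|^2}{\varepsilon_d}\Big).$$

Now regard $\rho$ as a parameter independent of $y$. Since $\varepsilon\ge n^{-C_0}$ and $a\ge1/n$, the function $\log F_\rho(y)$ is $n^C$-Lipschitz in $(\rho,y)$ for $\|y\|\le 2\sqrt n$. Round $\rho$ to a net of polynomially many points in the annulus $\eta^2\le|\rho|^2\le1-n^{-C_0}$, and apply (4.2) at each point of the net. The left side of (4.1) is then at most
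$$n^C\max_\rho\int_{\mathbb C^n}F_\rho(y)\,\frac{dy}{\pi^n}.$$
This integral factors over the coordinates. After the substitution $y_j=\sqrt\varepsilon\,v$, each factor is the number $T_s$ of Lemma 4.2, for some $u_0,v_0$ and with
$$\theta=\frac{\varepsilon}{\varepsilon_d}\le\frac1{1+|\rho|^2},\qquad |\gamma|^2=\frac{w\,\varepsilon^d}{\varepsilon_d}\le R_1^2 .$$
Every factor is at most $1-c\eta^2$. This proves (4.1).

### 4.4 The estimate when $k\ne l$

By (3.3), the conditional mean of $g^l(x')$ is $\zeta\bar x$, where $\zeta=\bar\rho^{\,d-1}\sum_ix_i'u_i$ satisfies $|\zeta|\le n^C$. The conditional covariance is at most $I$, and its determinant is $1-|\rho|^{2d-2}\ge\varepsilon$. Therefore
$$\psi\le\varepsilon^{-1}\exp\big(-\|z'y^{[d]}-\zeta\bar x\|^2\big).$$
On the sphere we have $E_a(y)\le C^n$. The region $\varepsilon<n^{-1/10}$ thus contributes at most $C^n\int_0^{n^{-1/10}}\varepsilon^{n-11}d\varepsilon$ to (4.1), which is negligible.

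On the remaining region, $\varepsilon^{-9}\le n$. Round $\zeta$ to a net of polynomially many points. If $a<a_0$, insert the factor $e^{s_0(n-\|y\|^2)}$, which equals one on the sphere. Then (4.2) and Lemma 4.2, with $\theta=1$ and $v_0=0$, give the bound $n^C(1-c)^n$.

If $a\ge a_0$, consider the measures
$$\mu_j(dv)=\big(a+dw|v|^{2d-2}\big)\exp\big(-a|v|^2-|z'v^d-\zeta\bar x_j|^2\big)\frac{dv}\pi .$$
By Lemma 4.1, $\mu_j$ has mass at most one and $\int e^{a|v|^2/2}d\mu_j\le2$. Both facts are immediate if $z'=0$. Moreover $\int v\,d\mu_j=0$, because $\mu_j$ is invariant under the $d$th roots of unity. It follows that
$$\int e^{\operatorname{Re}(hv)}\,d\mu_j\le e^{C|h|^2}\qquad\text{for all }h\in\mathbb C.$$
If $|\rho|>\eta$, then $\operatorname{Re}(\omega\langle y,x\rangle)\ge\eta\sqrt n/2$ for some $\omega\in\{\pm1,\pm i\}$. Bound the indicator of this event by $\exp\big(t\operatorname{Re}(\omega\langle y,x\rangle)-t\eta\sqrt n/2\big)$, where $0<t\le\sqrt n$, and apply (4.2). The result is at most $n^C\exp(Ct^2-t\eta\sqrt n/2)$. Taking $t$ to be a small multiple of $\eta\sqrt n$ proves (4.1).

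This completes the proofs of Propositions 4.1 and 3.1. $\Box$

**REMARK 4.1.** For matrices we would have $\theta=1$ in Subsection 4.3, and no symmetry under roots of unity in Subsection 4.4. Both estimates thus depend on $m\ge3$.

## 5 Deriving the Poisson limit via a short homotopy

The argument uses only Proposition 3.1 and the presence of a Gaussian component. To cover Theorem 2.3 as well, write $\mathcal A=\alpha\mathcal G+\sqrt{1-\alpha^2}\,\mathcal X$, with $\alpha=1$ for a Gaussian tensor. In Case II take $k_j=j$ and $\zeta_j=0$ for $j=1,\dots,m$. The processes $\Xi_j$ are then those of Theorem 2.2.

### 5.1 Proof of Theorems 2.1 and 2.2

For each $j$ choose finitely many disjoint bounded rectangles. Undoing the scaling gives windows $W_1,\dots,W_r$ in the $z$-plane, each with a mode attached. For large $n$, windows of the same mode are disjoint. Moreover $\nu(W_h)\to A_h$, the area of the corresponding rectangle.

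Let $N_h$ count the eigenvalues of the attached mode in $W_h$. These counts are tight by Proposition 3.1(a). It suffices to show that they converge to independent Poisson variables with means $A_h$; see [13, Chapter 4].

**Step 1. Moving the eigenpairs.** Put $t=nN^{-1/2}\max_{\|x\|=1}\|b(x)\|$. This is exponentially small. With independent Gaussian tensors $\mathcal G_0,\mathcal G_1$, set
$$\mathcal A_0=\sqrt{1-\alpha^2}\,\mathcal X+\alpha\,\mathcal G_0,\qquad \mathcal A=\sqrt{1-\alpha^2}\,\mathcal X+\sqrt{\alpha^2-t^2}\,\mathcal G_0+t\,\mathcal G_1 .$$
Both tensors have the given law. With probability tending to one, $\mathcal A_0,\mathcal A,\mathcal G_0,\mathcal G_1$ have norm at most $n^m$. Then $\mathcal A-\mathcal A_0=t\mathcal G_1+O(n^Ct^2)$.

Let $(z,x)$, with $z\in\Omega$, be a $2J$-regular eigenpair of either tensor. In the chart $(z+\dot z,x+\dot x)$, $\dot x\perp x$, the equation has first and second derivatives bounded by $n^C$ on the unit ball. The contraction mapping theorem gives a constant $C_2$ with the following properties.

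* Each of the two tensors has exactly one eigenpair of this mode within $n^{-C_2}$ of $(z,x)$.
* The eigenpair of the other tensor is within $n^Ct$ of $(z,x)$, and within $n^Ct^2$ of its first order prediction.
* The norm $\|L^{-1}\|$ at that eigenpair is at most twice its value at $(z,x)$.

We also need a separation property. If $(z',x')$, with $z'\in\Omega$, is an eigenpair of the same tensor and mode, then $\|(z-z')b(x)\|\le n^C\|x-x'\|$. Regularity implies $\|b(x)\|\ge1/(2J)$. By the uniqueness above, there is therefore a constant $C_0$ such that
$$\varepsilon\ge n^{-C_0}\quad\text{for distinct }2J\text{-regular eigenpairs of the same tensor and mode.} \tag{5.1}$$
This requires only that the tensor have norm at most $n^m$.

Let $\mathcal I$ index the $2J$-regular eigenpairs $(z_i,x_i)$ of $\mathcal A_0$, of any mode $k(i)$, for which $z_i$ is within $n^{C_3}t$ of some $\zeta_j$. Here $C_3$ is a large constant. The first order prediction for the corresponding eigenvalue of $\mathcal A$ is
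$$\tilde z_i=z_i+t\,\ell_i^T\,\mathcal G_1^{(k(i))}x_i^d,$$
where $-\ell_i^T$ is the row of $L^{-1}$ that gives $\dot z$. Since $\ell_i^Tb(x_i)=1$, the number $\sigma_i=t\|\ell_i\|$ satisfies
$$\sigma_i\ge nN^{-1/2}. \tag{5.2}$$

The map from $\mathcal I$ to the eigenpairs of $\mathcal A$ is injective. Its image contains every $J$-regular eigenpair in the windows. By Proposition 3.1(a), with probability tending to one all eigenpairs in the windows are $J$-regular, and no eigenvalue is within $n^Ct^2$ of the boundary of a window. On this event, $N_h$ is the number of indices $i$ of the attached mode with $\tilde z_i\in W_h$.

**Step 2. The predictions are almost independent.** The set in which the $z_i$ lie has $\nu$-measure at most $n^C$. By Proposition 3.1(a), (c) and (5.1), with probability tending to one we have
$$|\mathcal I|\le n^C,\qquad |\langle x_i,x_{i'}\rangle|\le\eta\quad\text{for all }i\ne i'. \tag{5.3}$$
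Condition on a tensor $\mathcal A_0$ satisfying (5.3). The $\tilde z_i$ are jointly complex Gaussian, with means $z_i$ and variances $\sigma_i^2$. By (3.3), their correlations have modulus at most $\eta^{d-1}\le\eta$, whether or not the modes agree.

Let $E_{ih}$ be the event that $i$ has the mode of $W_h$, that $\tilde z_i\in W_h$, and that $|\tilde z_i-z_i|\le\sigma_i\log n$. The last condition fails for some $i$ with probability at most $n^Ce^{-\log^2n}$. Thus $\tilde N_h=\sum_i\mathbf 1_{E_{ih}}$ equals $N_h$ with probability tending to one. Put
$$q_{ih}=\mathbb P(E_{ih}\mid\mathcal A_0),\qquad \Lambda_h=\sum_iq_{ih}.$$
By (5.2), $q_{ih}\le C/n^2$.

Take a fixed number of distinct indices. On the region $|\tilde z_i-z_i|\le\sigma_i\log n$, the joint density of the corresponding $\tilde z_i$ is $1+O(\eta\log^2n)$ times the product of their densities. No index can be counted in two windows. Hence, uniformly when the $\Lambda_h$ are bounded, the factorial moments satisfy
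$$\mathbb E\Big[\prod_h\tilde N_h(\tilde N_h-1)\cdots(\tilde N_h-j_h+1)\ \Big|\ \mathcal A_0\Big]=\prod_h\Lambda_h^{j_h}+o(1).$$
Without any bound on $\Lambda_h$, the same argument gives $\operatorname{Var}(\tilde N_h\mid\mathcal A_0)\le\Lambda_h+o(\Lambda_h^2)$. Since $\tilde N_h$ is tight, so is $\Lambda_h$.

Pass to a subsequence along which $(\Lambda_h)$ converges in distribution to $(\Lambda_h^\infty)$. By the method of moments, $(N_h)$ converges to a vector $(N_h^\infty)$ whose entries, given $(\Lambda_h^\infty)$, are independent Poisson variables with these means.

**Step 3. The means are deterministic.** Let $N_h^*$ count only the $J$-regular eigenpairs, and set it equal to zero if $\|\mathcal A\|>n^m$. Then $N_h^*=N_h$ with probability tending to one. Proposition 3.1 and (5.1) give
$$\mathbb EN_h^*\to A_h,\qquad \mathbb EN_h^*(N_h^*-1)\le A_h^2+o(1).$$
By uniform integrability and Fatou's lemma,
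$$\mathbb E\Lambda_h^\infty=\mathbb EN_h^\infty=A_h,\qquad \mathbb E(\Lambda_h^\infty)^2=\mathbb EN_h^\infty(N_h^\infty-1)\le A_h^2 .$$
Thus $\Lambda_h^\infty=A_h$ almost surely. This identifies every subsequential limit and proves both theorems. $\Box$

### 5.2 Proofs of the corollaries

**Proof of Corollary 2.1:** Let $Y(\zeta)$ be the number of $z\in Z_k$ that are within $N^{-1/2}$ of $\zeta$ and have the stated isolation property. By Fubini's theorem, $\pi^{-1}N\int_{U_n}Y(\zeta)\,d\zeta$ differs from $N_t$ by at most the number of eigenvalues within $N^{-1/2}$ of $\partial U_n$. That number has mean $o(\nu(U_n))$.

Along any sequence $\zeta\to\zeta_\infty$, Theorem 2.1 shows that $Y(\zeta)$ converges in distribution to the same functional of the limiting Poisson processes. By the Mecke formula, the limit has mean $\pi p(\zeta_\infty)e^{-t}$. The variables $Y(\zeta)$ are uniformly integrable, because they are bounded by counts that converge in distribution together with their means. Also, $Y(\zeta)$ and $Y(\zeta')$ are asymptotically independent when $\sqrt N|\zeta-\zeta'|\to\infty$.

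Since the sequences are arbitrary, these statements hold uniformly. For fixed $T$, the average of $\min(Y,T)$ over $U_n$ therefore has variance tending to zero. Letting $T\to\infty$ proves the claim. $\Box$

**Proof of Corollary 2.2:** Permuting the indices of $\mathcal A$, we may assume $k=1$. The tensors
$$\tilde{\mathcal A}=\frac{\mathcal A-\lambda_0\mathcal B}{\sqrt{1+|\lambda_0|^2}},\qquad \tilde{\mathcal B}=\frac{\bar\lambda_0\mathcal A+\mathcal B}{\sqrt{1+|\lambda_0|^2}}$$
are independent and Gaussian. Their eigenvalues $\mu$ correspond to $\lambda=(\lambda_0+\mu)/(1-\bar\lambda_0\mu)$, and this map has derivative $1+|\lambda_0|^2$ at zero. For $\tilde{\mathcal B}$ we have $\beta/n\to1$ in probability, by the law of large numbers. Apply Theorem 2.2 conditionally on $\tilde{\mathcal B}$. $\Box$

## 6 Tensors with non-Gaussian entries

We now prove Theorem 2.3. Here $d\ge4$, $b$ is as in Case I, and $\Omega=\{R_0/2\le|z|\le R_1\}$. By Section 5, it suffices to establish Proposition 3.1 for this ensemble.

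**Step 1. The eigenvectors are spread out.** Hoeffding's inequality and a net argument show that, with probability at least $1-N^{-3}$, the multilinear forms of $\mathcal G$ and $\mathcal X$ are bounded by $C\sqrt n$ on unit vectors. An eigenpair with $z\in\Omega$ then satisfies $n^d\sum_i|x_i|^{2d}\le Cn$. By Hölder's inequality,
$$\sum_i|x_i|^4\le C/n. \tag{6.1}$$
Each mode has at most $N$ eigenpairs, so the exceptional event contributes $o(1)$ to all the expectations in Proposition 3.1. The same is true for a Gaussian tensor. We may therefore assume (6.1) for both $x$ and $x'$.

**Step 2. Conditioning on $\mathcal X$.** Given $\mathcal X$, the tensor $\mathcal A$ is a multiple of a Gaussian tensor plus a fixed mean. Denote the conditional Kac–Rice quantities by $K_1(\mathcal X)$, $K_2(\mathcal X)$, $\varphi(\mathcal X)$, $H(\mathcal X)$ and $H'(\mathcal X)$. Put
$$\hat K(\mathcal X)=\varphi(\mathcal X)H(\mathcal X)H'(\mathcal X).$$
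Lemma 3.1 holds for every mean $M$. Hence the regularity argument in the proof of Proposition 3.1(a) still applies, and the proof of Lemma 3.3(a) gives
$$K_2(\mathcal X)\le n^C\varepsilon^{-4}\hat K(\mathcal X). \tag{6.2}$$

Let $\mathcal X^g$ be a Gaussian tensor. Then $\mathbb EK_1(\mathcal X^g)=K_1$ and $\mathbb EK_2(\mathcal X^g)=K_2$. We also have
$$\mathbb E\hat K(\mathcal X^g)\le n^C\varepsilon^{-4}\varphi(u,u')HH'. \tag{6.3}$$
Indeed, by Bayes' formula, the left side is $\varphi(u,u')$ times the mean of $H(\mathcal X^g)H'(\mathcal X^g)$ under the conditioning in (3.8). By Jensen's inequality, $H(\mathcal X^g)^2$ is at most the mean of $|\det L|^4$ for the tensor $\sqrt{1-\alpha^2}\,\mathcal X^g+\alpha\mathcal G'$, taken over a new Gaussian tensor $\mathcal G'$. Under the conditioning, this tensor has covariance at most $I$, and its mean is $1-\alpha^2$ times the conditional mean of $\mathcal A$. So the proof of Lemma 3.3(a) applies again.

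The region $k\ne l$, $\varepsilon<n^{-1/10}$ can be discarded directly. There $\varphi(\mathcal X)\le C^n/\varepsilon$. For the tensors $\mathcal X$ and the vectors retained in Step 1, the mean $M$ has Frobenius norm at most $Cn$, so $H(\mathcal X),H'(\mathcal X)\le C^nn^n$. The volume bound of Subsection 4.4 shows that this region is negligible.

**Step 3. Dependence on one entry.** Let $F$ be one of the following functions of $\mathcal X$:

1. $K_1$;
2. $K_2$, with $k=l$ and $|\rho|\le\eta$;
3. $\hat K$, on the remaining region of Proposition 3.1(c).

Each has the form $F=e^{-\|v(\mathcal X)\|^2}Q(\mathcal X)$. The first factor is the exponential in the Gaussian density of the values, so $v$ is affine. The second is the determinant term times a constant.

For an index $I=(i_1,\dots,i_m)$, let $e_I$ be the corresponding unit tensor, and put $\omega_I=\|v(\mathcal X+e_I)-v(\mathcal X)\|$. Put also
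$$\beta_I=\sum_{1\le a<a'\le m}\Big(\prod_{j\ne a,a'}|x_{i_j}|+\prod_{j\ne a,a'}|x'_{i_j}|\Big),$$
omitting $x'$ in case 1. By (6.1), $\sum_I\beta_I^4\le Cn^{3-d}$.

We claim that $Q(\mathcal X+he_I)$ is a polynomial in $h,\bar h$ of bounded degree, whose coefficients of order $j$ are at most $C\beta_I^jQ(\mathcal X)$ in modulus. In cases 1 and 3 this follows from Lemma 3.1(b), since $e_I$ changes one row of each Jacobian by a vector of norm at most $\beta_I$.

In case 2, let $\mathcal J$ be the subspace of tensors representing the linear functionals given by the values and first derivatives of $g^k$ at $x,x'$. Let $\mathcal V\subset\mathcal J$ correspond to the values. Given the values, the determinants depend only on the Gaussian component in $\mathcal J\cap\mathcal V^\perp$. Adding $he_I$ shifts the mean of this component by $h\sqrt{1-\alpha^2}\,e$, where $e$ is the projection of $e_I$ onto that space.

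Since $d\ge3$ and $|\rho|\le\eta$, (3.3) shows that the Gram matrix of the functionals $g^k(x)$, $Dg^k(x)|_{x^\perp}$, $g^k(x')$, $Dg^k(x')|_{x'^\perp}$ is at least $I/2$. Hence $\|e\|\le C\beta_I$. The vector $e$ affects only the row $i_k$, so $\det L\det L'$ has degree at most two along $e$. A holomorphic polynomial $f$ of degree at most two in a standard Gaussian variable satisfies $\|f'\|_2\le\sqrt2\|f\|_2$. The claim follows.

Next we bound $\omega_I$. In cases 1 and 2, (6.1) gives $\sum_I\omega_I^4\le Cn^{1-d}$. In case 3 with $k\ne l$, the same bound holds with an extra factor $\varepsilon^{-2}\le n^{1/5}$.

In case 3 with $k=l$, choose the phase of $x'$ so that $\rho\ge0$. Then $\|x-x'\|^2\le2\varepsilon$. Writing $x^I=\prod_{j\ne k}x_{i_j}$ and diagonalizing $\Sigma$, we obtain
$$\omega_I\le C\big(|x^I|+|x'^I|+\varepsilon^{-1/2}|x^I-x'^I|\big).$$
Telescoping the difference and using (6.1) shows that the sum of $\omega_I^4$ over all $I$ with a given $i_k$ is at most $Cn^{1-d}$.

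Put $\gamma_I=\beta_I+\omega_I\sqrt n\log n$. Since $d\ge4$, we conclude that $\max_I\gamma_I\to0$ and
$$\sum_I\gamma_I^4=o(1)\quad\text{in cases 1 and 2},\qquad\qquad \sum_I\gamma_I^4\le C\log^4n\quad\text{in case 3}. \tag{6.4}$$

**Step 4. Replacing the entries.** Replace the entries of $\mathcal X$ by Gaussian ones, one at a time. At the step for $I$, let $\mathcal X^0$ be the current tensor with that entry set to zero.

Suppose that $\|v(\mathcal X^0)\|\le\sqrt n\log n$. By Step 3, $F(\mathcal X^0+he_I)/F(\mathcal X^0)$ is a polynomial of degree three in $h,\bar h$, with coefficients $O(\gamma_I^j)$ of order $j$, plus a remainder $O(\gamma_I^4e^{C|h|})$. The moments of $\chi$ agree with the Gaussian ones up to order three. So the two averages over $h$ have ratio $1+O(\gamma_I^4)$.

Suppose instead that $\|v(\mathcal X^0)\|>\sqrt n\log n$. Then either $\|v(\mathcal X^0+he_I)\|$ or $|h|$ exceeds $\frac12\sqrt n\log n$. Since $Q(\mathcal X)\le n^{Cn}(1+\|\mathcal X\|)^{4n}$, this case contributes $O(e^{-cn\log^2n})$ to either expectation.

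Combining all $n^m$ steps gives
$$\mathbb EF(\mathcal X)=\exp\Big(O\Big(\sum_I\gamma_I^4\Big)\Big)\,\mathbb EF(\mathcal X^g)+O\big(e^{-cn\log^2n}\big).$$
By (6.4), parts (a) and (b) of Proposition 3.1 follow from their Gaussian versions. Part (c) follows from (6.2), (6.3) and Proposition 4.1, because the loss $e^{C\log^4n}$ is absorbed by $e^{-cn^{1/3}}$. This proves Theorem 2.3. $\Box$

## References

[1] H. Abo, A. Seigal, and B. Sturmfels, *Eigenconfigurations of tensors*, arXiv:1505.05729.

[2] T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc. 6 (1955).

[3] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[4] H. Bauke and S. Mertens, *Universality in the level statistics of disordered systems*, Phys. Rev. E 70 (2004).

[5] M. Biskup and O. Louidor, *Extreme local extrema of two-dimensional discrete Gaussian free field*, Comm. Math. Phys. 345 (2016).

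[6] A. Bovier and I. Kurkova, *Local energy statistics in disordered systems: a proof of the local REM conjecture*, Comm. Math. Phys. 263 (2006).

[7] P. Breiding and P. Bürgisser, *Distribution of the eigenvalues of a random system of homogeneous polynomials*, arXiv:1507.02539.

[8] L. Chen, L. Han, and L. Zhou, *Computing tensor eigenvalues via homotopy methods*, arXiv:1501.04201.

[9] J. Cooper, *Adjacency spectra of random and complete hypergraphs*, arXiv:1507.07118.

[10] J. Ginibre, *Statistical ensembles of complex, quaternion, and real matrices*, J. Math. Phys. 6 (1965).

[11] J. Grela, *Diffusion method in random matrix theory*, J. Phys. A 49 (2016).

[12] K. Johansson, *Universality of the local spacing distribution in certain ensembles of Hermitian Wigner matrices*, Comm. Math. Phys. 215 (2001).

[13] O. Kallenberg, *Random Measures, Theory and Applications*, Springer, 2017.

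[14] M. Krishnapur, *From random matrices to random analytic functions*, Ann. Probab. 37 (2009).

[15] L.-H. Lim, *Singular values and eigenvalues of tensors: a variational approach*, Proc. IEEE CAMSAP (2005); arXiv:math/0607648.

[16] S. Majumder and N. Sasakura, *Three cases of complex eigenvalue/vector distributions of symmetric order-three random tensors*, arXiv:2408.01030.

[17] E. Nelson, *The free Markoff field*, J. Funct. Anal. 12 (1973).

[18] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[19] L. Qi, *Eigenvalues of a real supersymmetric tensor*, J. Symbolic Comput. 40 (2005).

[20] E. Subag and O. Zeitouni, *The extremal process of critical points of the pure p-spin spherical spin glass model*, Probab. Theory Related Fields 168 (2017).
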